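# Minmax-distance approximation by flats of any dimension: geometrical properties

Claude

*Autonomous unpublished manuscript*

**Abstract** A center $k$-flat in $\mathbb R^d$ minimizes the largest of its distances to finitely many points, each with its own gauge. For hyperplanes, Plastria and Carrizosa proved that some optimum has $d+1$ active points, and that the projections of the active points satisfy a non-separation condition. We extend their theorem to every $k$, constraints included: if the optimal value is positive, some center $k$-flat has $k+2$ active points. For smooth gauges we also give a sharp lower bound on the affine dimension of the active set, which is new even for hyperplanes. With one weighted norm, or one unweighted gauge and no constraints, $k+2$ affinely independent active points can be guaranteed when $k\in\{0,1,d-1\}$, and for every $k$ when the distance has an axis of revolution. Conversely, for $2\le k\le d-2$, norms of revolution are the only norms with a $C^\infty$, positively curved unit sphere that give this guarantee. For these $k$ it fails for every $\ell_p$ with $1<p<\infty$, $p\neq2$, and for an open dense set of norms.

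**Keywords** Gauge distance · Center flat · Active points · Body of revolution

**Mathematics Subject Classification** 90C47 · 90B85 · 52A21

## 1 Introduction

Many continuous location models ask for a line, a plane or another affine flat that lies close to a finite set of users [2, 10]. When the largest distance is minimized, the solution is called a center flat. The smallest enclosing ball, the smallest enclosing cylinder [12], the width of a set and the outer radii of a polytope [3] are all of this type.

Apart from the location of a point, these problems are not convex. Exact methods therefore rely on knowing how many data points are *active* at an optimum, and how they are placed. In the Euclidean plane some center line is at maximum weighted distance from three points [6]. For a weighted norm in $\mathbb R^d$, some center hyperplane has $d+1$ affinely independent active points [5, 10], also when it must pass through prescribed points [11].

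Plastria and Carrizosa [9] allowed each point its own gauge and added side constraints. They obtained $d+1$ active points and a non-separation property. They proved affine independence for one weighted norm and, without constraints, for one unweighted gauge, and showed by examples that it can fail otherwise. For flats of lower dimension the closest result we know is due to Brandenberg and Theobald [1]: with the unweighted Euclidean distance, every center $k$-flat has $k+2$ affinely independent active points.

In this paper both the gauges and the dimension of the flat are arbitrary. Section 2 states the problem and introduces an integer, the *defect*, which measures how far projection on a flat is from being linear. In Sect. 3 we prove the non-separation property and bound the dimension of the active set in terms of the defect (Theorems 3–5). These bounds are sharp and contain the results just mentioned. In Sect. 4 we determine which sufficiently regular norms guarantee affine independence when $2\le k\le d-2$: they are exactly the norms of revolution (Theorem 12).

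## 2 Gauge distances and center flats

Let $B\subset\mathbb R^d$ be compact and convex, with the origin in its interior. Its gauge is $\gamma(x)=\min\{t\ge0: x\in tB\}$, and the dual gauge is $\gamma^\circ(u)=\max_{x\in B}\langle u;x\rangle$. We call $\gamma$ *smooth* if it is differentiable off the origin, and *strictly convex* if the boundary of $B$ contains no segment. A gauge is strictly convex exactly when its dual is smooth. The Euclidean norm is written $\|\cdot\|$, and the dimension of a set is that of its affine hull.

Fix $0\le k\le d-1$. A *$k$-flat* $F$ is a translate of a $k$-dimensional linear subspace, called its *direction*. Put
$$d_\gamma(a,F)=\min_{x\in F}\gamma(x-a).$$
A minimizer is a *projection* of $a$ on $F$. This distance is jointly continuous in $F$ and $\gamma$, gauges being compared uniformly on the Euclidean unit sphere. For a hyperplane $H=\{x:\langle u;x\rangle=\beta\}$ with $\langle u;a\rangle\le\beta$, one has [8]
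$$d_\gamma(a,H)=\frac{\beta-\langle u;a\rangle}{\gamma^\circ(u)}.\tag{1}$$

Let $A$ be a nonempty finite set, each $a\in A$ having a gauge $\gamma_a$ with unit ball $B_a$. Given a family $\mathcal F$ of feasible $k$-flats, a *center flat* is an optimal solution of
$$\min_{F\in\mathcal F}\Psi(F),\qquad \Psi(F)=\max_{a\in A}d_{\gamma_a}(a,F).\tag{2}$$
The constraints involve a finite set $A_0$. We define the active distance points, the active constraint points and the active points by
$$D(F)=\{a\in A:d_{\gamma_a}(a,F)=\Psi(F)\},\qquad C(F)=A_0\cap F,\qquad Act(F)=D(F)\cup C(F).$$

**Assumption 1** The family $\mathcal F$ is nonempty and closed, and none of its members contains $A$. If $F\in\mathcal F$, then every $k$-flat that contains $C(F)$ and is close enough to $F$ belongs to $\mathcal F$.

This covers the *unconstrained* problem, in which $A_0=\emptyset$ and every $k$-flat is feasible, and the anchored problem $F\supset A_0$. It also covers the model of [9], in which a hyperplane must weakly separate two finite sets with union $A_0$.

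Two special situations will recur:

- **(N)** $\gamma_a=\omega_a\gamma$ for one norm $\gamma$ and positive weights $\omega_a$.
- **(G)** $\gamma_a=\gamma$ for one gauge $\gamma$, and the problem is unconstrained.

Let $L$ be a $k$-dimensional subspace and $\pi:\mathbb R^d\to\mathbb R^d/L$ the quotient map. The quotient gauge
$$\bar\gamma_a(y)=\min\{\gamma_a(x):\pi x=y\}$$
has unit ball $\pi B_a$, and it inherits smoothness and strict convexity from $\gamma_a$. Call a subspace $W$ *sufficient* for $L$ if $\pi(B_a\cap W)=\pi B_a$ for all $a\in A$. Equivalently, the minimum above is always attained in $W$. In particular $W+L=\mathbb R^d$. The *defect* of $L$ is
$$\rho(L)=\min\{\dim(W\cap L): W\text{ sufficient for }L\}.$$
Thus $\rho(L)=0$ when one linear map gives projections on $L$ for all the gauges.

We say that the gauges have a common *axis* $M$ if, for some scalar product, they are invariant under all orthogonal maps that fix the subspace $M$ pointwise. A *norm of revolution* is a norm with a one-dimensional axis. Euclidean norms are included.

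**Lemma 1** *For every $k$-dimensional subspace $L$:*

1. *$\rho(L)\le k$.*
2. *If $k=d-1$ and each $\gamma_a$ is a positive multiple of one of $m_1$ norms or of one of $m_2$ further gauges, then $\rho(L)\le m_1+2m_2-1$.*
3. *If the gauges have a common axis of dimension $m$, then $\rho(L)\le m$.*

*Proof* 1. Take $W=\mathbb R^d$.

2. The image of each of the $m_1+m_2$ unit balls is a segment. Lift both of its endpoints to the ball, using opposite vectors for a norm. The lifts span a sufficient subspace $W$ of dimension at most $m_1+2m_2$, and $\dim(W\cap L)=\dim W-1$.

3. Use the scalar product associated with the axis $M$. Put $L_0=L\cap M^\perp$ and $W=L_0^\perp$. Reflection in $W$ preserves each $B_a$, so orthogonal projection on $W$ maps $B_a$ into itself. It also leaves $\pi x$ unchanged. Hence $W$ is sufficient, and $\dim(W\cap L)=k-\dim L_0\le m$. ∎

## 3 Geometrical properties of center flats

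We begin with existence and non-separation, and then bound the dimension of the active set. As for hyperplanes, smoothness yields properties of all optimal solutions, and a limit argument yields properties of at least one optimal solution for arbitrary gauges.

### 3.1 Existence of center flats

**Theorem 2** *A center flat exists, and its value is positive.*

*Proof* A sublevel set of the continuous function $\Psi$ on $\mathcal F$ is a closed family of flats meeting a fixed ball, so it is compact. The minimum is positive because no feasible flat contains $A$. ∎

### 3.2 Structural properties

Let $F$ be a flat with direction $L$ and value $z=\Psi(F)>0$. For $a\in D(F)$ choose any projection $p_a$, and for $a\in C(F)$ put $p_a=a$. For $a\in D(F)$, the directions in which $F$ can approach $a$ form the cone
$$K_a=\{w: d_{\gamma_a}(a,F+tw)<z\text{ for some }t>0\}.$$
It contains $a-p_a$. If $\gamma_a$ is smooth, then $u_a=\nabla\gamma_a(p_a-a)$ is orthogonal to $L$, and $K_a=\{w:\langle u_a;w\rangle<0\}$.

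The next proof adapts the perturbation argument of [9, Theorem 4].

**Theorem 3** *Let $F$ be a center flat.*

1. *No affine map $\varphi:F\to\mathbb R^d$ vanishes on $C(F)$ and satisfies $\varphi(p_a)\in K_a$ for all $a\in D(F)$.*
2. *Let the gauges be smooth, and let $\langle u_a;w\rangle\ne0$ for all $a\in D(F)$. Put $P^\ge=\{p_a:w\in K_a\}$ and $P^\le=\{p_a:-w\in K_a\}$. An affine function on $F$ that vanishes on $C(F)$, is nonnegative on $P^\ge$ and is nonpositive on $P^\le$ must be zero.*
3. *If the gauges are smooth, then for each $b\in D(F)$ the points $p_a$, $a\in Act(F)\setminus\{b\}$, affinely span $F$.*

*Proof* Let $\varphi$ be affine, with linear part $\varphi'$, and vanish on $C(F)$. For small $t>0$, the set $F_t=\{x+t\varphi(x):x\in F\}$ is a feasible flat at distance less than $z$ from all points of $A\setminus D(F)$. In parts 1 and 2 we contradict optimality by showing the same for $D(F)$.

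1. If $\varphi(p_a)\in K_a$, there are $l\in L$ and $\tau>0$ such that $p_a+\tau(l+\varphi(p_a))$ is interior to $a+zB_a$. The point $p_a+t(l+\varphi(p_a)+t\varphi'(l))$ belongs to $F_t$, and by convexity it is interior to that ball for small $t>0$.

2. Suppose that $\ell\neq0$ is such a function, and take $\varphi=\ell w$. If $\ell(p_a)\neq0$, then $\varphi(p_a)\in K_a$ and the preceding argument applies to $a$. If $\ell(p_a)=0$, then $\ell$ is not constant, so some $l\in L$ has $\langle u_a;\varphi'(l)\rangle<0$. The flat $F_t$ contains the line through $p_a$ with direction $l+t\varphi'(l)$, and this line enters the interior of $a+zB_a$.

3. Otherwise a nonzero affine function $\ell$ vanishes at all these points. For any $w$ as in part 2, either $\ell$ or $-\ell$ contradicts that part. ∎

**Theorem 4** *Let all gauges be smooth. Let $F$ be any center $k$-flat, $L$ its direction and $\rho=\rho(L)$.*

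1. *$Act(F)$ has at least $k+2$ points.*
2. *$\dim Act(F)\ge k+1-\rho$.*
3. *Assume (N) or (G), and, unless $k=d-1$, that $\gamma$ is strictly convex. Then*
$$\dim Act(F)\ge\min\{k+1,\;k+2-\rho\}.$$

*Proof* 1. This follows from Theorem 3(3).

2. Translate so that $F=L$. Let $G$ be the affine hull of $Act(F)$ and put $y_a=-\pi a$. Choose a sufficient $W$ with $\dim(W\cap L)=\rho$, and a linear map $s$ onto $\mathbb R^{k-\rho}$ with kernel $W$. Then $s(L)=\mathbb R^{k-\rho}$.

For an affine map $\psi:\mathbb R^{k-\rho}\to\mathbb R^d/L$, put
$$F_\psi=\{x:\pi x=\psi(sx)\}.$$
Since $\pi$ maps $W$ onto $\mathbb R^d/L$, this is a $k$-flat. It depends continuously on $\psi$, and $F_0=F$. If $w\in W$ and $\pi w=y_a+\psi(sa)$, then $a+w\in F_\psi$. Sufficiency of $W$ therefore gives
$$d_{\gamma_a}(a,F_\psi)\le\bar\gamma_a\bigl(y_a+\psi(sa)\bigr).\tag{3}$$

We may choose $p_a\in a+W$, so that $sp_a=sa$. By Theorem 3(3), $s(G)=\mathbb R^{k-\rho}$.

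Suppose that $\pi$ is constant on each fibre of $s|_G$. Then $\pi=\psi\circ s$ on $G$ for some affine $\psi$. The flat $F_{t\psi}$ contains $C(F)$, and by (3) it is within $(1-t)z$ of every point of $D(F)$. For small $t>0$ this contradicts optimality. Hence there is a vector $v$ parallel to $G$ with
$$sv=0,\qquad \pi v\ne0.\tag{4}$$
It follows that $\dim G\ge k-\rho+1$.

3. By part 2 we need only exclude the case $\rho\ge1$, $\dim G=k+1-\rho$. In that case $\dim G\le k$, and the fibres of $s|_G$ are lines parallel to the vector $v$ of (4).

Let $B$ be the unit ball of $\gamma$, and let $[y_1,y_2]$ be a longest chord of $Y=z\pi B$ parallel to $\pi v$. The vector $y_2-y_1$ lies on the boundary of $Y-Y$. A functional $\ell$ supporting $Y-Y$ there satisfies $\ell(y_1)\le\ell\le\ell(y_2)$ on $Y$, and $\ell(y_1)<\ell(y_2)$. Let $P$ be the affine projection along $\ker\ell$ onto the line of this chord. Then $P(Y)=[y_1,y_2]$.

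Lift $y_1,y_2$ to $w_1,w_2\in zB\cap W$, extend the lift affinely to their line, and compose it with $P$. We obtain an affine map $R:\mathbb R^d/L\to W$ with $\pi R=P$ and $R(Y)\subset zB$. Under (N) choose $y_2=-y_1$ and $w_2=-w_1$, so that $P$ and $R$ are linear. In both situations,
$$\bar\gamma_a(Py_a)\le\gamma_a(Ry_a)\le z\quad(a\in D(F)),\qquad Ry_a=0\quad(a\in C(F)).\tag{5}$$

The map $x\mapsto P(-\pi x)+\pi x$ is constant along $v$. On $G$ it therefore equals $\psi\circ s$ for some affine $\psi$, and $\psi(sa)=Py_a-y_a$ for active $a$. Fix a small $t>0$ and put $F'=F_{t\psi}$. Then $C(F')=C(F)$, and (3) gives
$$d_{\gamma_a}(a,F')\le\bar\gamma_a\bigl((1-t)y_a+tPy_a\bigr)\le z\qquad(a\in D(F)).$$
Thus $F'$ is again a center flat, and $D(F')\subset D(F)$. The quotient gauges are strictly convex; for $k=d-1$ this is automatic, since the quotient is a line. So the last inequality is strict unless $Py_a=y_a$. Consequently $\psi(sa)=0$ for every $a\in Act(F')$.

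Consider the affine map $T(x)=x+R(-\pi x)$. For $a\in Act(F')$ we have $\pi T(a)=0$ and $sT(a)=sa$, hence $T(a)\in F'$. By (5), $T(a)$ is a projection of $a$ on $F'$ if $a\in D(F')$, and $T(a)=a$ if $a\in C(F')$.

By Theorem 3(3), $T$ maps the affine hull of $Act(F')$ onto $F'$. That hull has dimension at most $k$, so this restriction of $T$ has an affine inverse $T^{-1}$. The map $\varphi(x)=T^{-1}(x)-x$ vanishes on $C(F')$ and sends each projection $T(a)$ to $a-T(a)$. This contradicts Theorem 3(1) for $F'$. ∎

We remove smoothness by approximation, as in [9, Theorem 6].

**Theorem 5** *For arbitrary gauges, some center $k$-flat $F$ has at least $k+2$ active points. In each of the following cases it can be chosen with the further property stated.*

1. *Under (N) or (G), with $k\in\{0,1,d-1\}$: it has $k+2$ affinely independent active points.*
2. *Under (N) or (G), with any $k\ge1$: it has three affinely independent active points.*
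3. *Under (N) or (G), if $\gamma$ has an axis of dimension $m$: $\dim Act(F)\ge\min\{k+1,k+2-m\}$. For $m\le1$ this gives $k+2$ affinely independent active points, for every $k$.*
4. *For $k=d-1$, with $m_1$ norms and $m_2$ further gauges up to weights: $\dim Act(F)\ge d+1-m_1-2m_2$.*

*Proof* Keep the weights. Replace each underlying gauge, with unit ball $B$, by $\varepsilon\|\cdot\|$ plus the gauge of $B+\varepsilon\{x:\|x\|\le1\}$. In case 3 use the scalar product associated with the axis. The new gauges are smooth and strictly convex, and they converge to the old ones as $\varepsilon\to0$. Norms remain norms, and the axis is preserved.

By Theorem 4 and Lemma 1, center flats $F_\varepsilon$ of the perturbed problems have all the stated properties. They stay in a compact family. Take a sequence $\varepsilon\to0$ along which $F_\varepsilon\to F$ and the sets $D(F_\varepsilon)$ and $C(F_\varepsilon)$ are constant. By continuity $F$ is a center flat of (2), and $Act(F_\varepsilon)\subset Act(F)$. ∎

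### 3.3 Sharpness of the bounds

The following lemma produces instances with a prescribed active set. Its initial set $A$ is allowed to lie in a $k$-flat.

**Lemma 6** *In the unconstrained problem, let $F$ be a $k$-flat with $z=\Psi(F)>0$.*

1. *Let the gauges be smooth and strictly convex, and let $U$ be the span of the $u_a$, $a\in D(F)$. Suppose that the only affine map $\varphi:F\to U$ with $\langle u_a;\varphi(p_a)\rangle\le0$ for all $a\in D(F)$ is zero. Then $F$ is a strict local minimizer of $\Psi$.*
2. *If $F$ is a strict local minimizer, one can add $k+1$ points of $F$ to $A$, with a gauge already in use, so that $F$ becomes the unique center flat. Its active set is unchanged.*

*Proof* 1. Let $F=L$. A nearby flat is $F'=\{x+\varphi(x):x\in L\}$ with $\varphi:L\to L^\perp$ affine and small. Write the orthogonal projection of $\varphi$ on $U$ as $\varphi_U(x)=b+Mx$, and extend $M$ by zero on $L^\perp$. Then $F'$ lies in the hyperplane $\langle u_a-M^\top u_a;x\rangle=\langle u_a;b\rangle$.

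We have $\gamma_a^\circ(u_a)=1$ and $\nabla\gamma_a^\circ(u_a)=(p_a-a)/z$. So (1) gives
$$d_{\gamma_a}(a,F')\ge\frac{z+\langle u_a;b+Ma\rangle}{\gamma_a^\circ(u_a-M^\top u_a)}=z+\langle u_a;\varphi_U(p_a)\rangle+o(\|\varphi_U\|).$$
By hypothesis and compactness, $\max_a\langle u_a;\varphi_U(p_a)\rangle\ge c\|\varphi_U\|$ for some $c>0$. Thus $\Psi(F')\le z$ forces $\varphi_U=0$.

In that case $F'$ lies in $u_a^\perp$, which meets $a+zB_a$ only at $p_a$. Hence $F'$ contains every $p_a$. These points affinely span $F$: otherwise a nonzero affine function vanishing on them, multiplied by a nonzero vector of $U$, would violate the hypothesis. So $F'=F$.

2. Take $b\in F\setminus A$ and a basis $l_1,\dots,l_k$ of the direction of $F$. Add $b,b+Rl_1,\dots,b+Rl_k$, and let $F_R$ be any minimizer for the enlarged set. Its value is at most $z$. As $R\to\infty$, the $F_R$ stay in a compact family, and every accumulation point is a translate of $F$ with $\Psi\le z$. Since $\Psi$ is convex on translates and $F$ is a strict local minimizer, this translate is $F$. Hence $F_R\to F$, and strict local minimality gives $F_R=F$ for large $R$. ∎

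*Example 7* Theorem 4(2) is sharp for every defect $r$ with $0\le r\le k\le d-1$.

Let $e_1,\dots,e_d$ be the standard basis, $L=\operatorname{span}(e_1,\dots,e_k)$ and $E=\{0,e_{r+1},\dots,e_k\}$. Choose $v_0,\dots,v_r$ with sum zero that span $\operatorname{span}(e_1,\dots,e_r)$. For $e\in E$ and $0\le j\le r$, take the points and norms
$$a=e\pm(j+1)e_{k+1},\qquad \gamma_a(x)=\frac{\|x-x_{k+1}v_j\|}{j+1}.$$
All these points are at distance 1 from $L$. We have $p_a=e\mp(j+1)v_j$, and $u_a$ is a positive multiple of $\mp e_{k+1}$.

For $\varphi=\ell e_{k+1}$, where $\ell$ has linear part $\ell'$, the inequalities of Lemma 6 read $\pm\ell(e)\ge(j+1)\ell'(v_j)$. They give $\ell'(v_j)\le0$ for all $j$, hence $\ell'(v_j)=0$, and then $\ell=0$.

Lemma 6 yields an instance whose unique center flat is $L$, with an active set of dimension $k+1-r$. The subspace $\{x:x_{r+1}=\dots=x_k=0\}$ is sufficient, so $\rho(L)\le r$. Theorem 4(2) forces equality. ∎

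*Example 8* Theorem 4(3) is sharp for every defect $r$ with $2\le r\le k\le d-2$, already for one unweighted norm.

Write $w=(u,\xi,\zeta)\in\mathbb R^2\times\mathbb R^r\times\mathbb R^{d-2-r}$, and define $\nu$ by
$$\tfrac12\nu^\circ(w)^2=\tfrac12\|w\|^2+\varepsilon\sum_{j=1}^r\frac{\xi_j\operatorname{Re}(u_1+iu_2)^{2j+1}}{\|w\|^{2j}}.$$
The right side is even and homogeneous of degree two. For small $\varepsilon>0$ its Hessian is positive definite off the origin, so $\nu$ is a smooth, strictly convex norm.

Let $L=\{0\}\times\mathbb R^r\times L_0$ with $\dim L_0=k-r$, and let $E$ consist of $0$ and a basis of $L_0$. Put $u_\theta=(\cos\theta,\sin\theta)$ and $c(\theta)=(\cos(2j+1)\theta)_{j=1}^r$. Take the points $a=(u_\theta,0,e)$, with $e\in E$ and $\theta$ a multiple of $2\pi/(4r+5)$. Since $\nabla\nu^\circ(u_\theta,0,0)=(u_\theta,\varepsilon c(\theta),0)$, they are all at distance 1 from $L$, and
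$$p_a=(0,-\varepsilon c(\theta),e),\qquad u_a=-(u_\theta,0,0).$$

For fixed $e$, the expression $\langle u_a;\varphi(p_a)\rangle$ is a linear combination of $\cos\theta$, $\sin\theta$ and their products with the $c_j(\theta)$. These are linearly independent trigonometric polynomials of degree at most $2r+2$, without constant term. They therefore remain independent on our grid, and each has sum zero there. A nonpositive combination thus has zero coefficients, and letting $e$ vary gives $\varphi=0$.

By Lemma 6, $L$ is the unique center flat of an instance whose active set has dimension $k+2-r$. The reflection argument of Lemma 1(3), applied to $L_0$, gives $\rho(L)\le r$, and Theorem 4(3) forces equality. For $r=k$ all active points are coplanar, so Theorem 5(2) is sharp as well. ∎

### 3.4 Connection with known results

- For $k=d-1$, Theorem 3 gives Theorem 4 of [9]. Take $w$ normal to $F$, restrict to $F$ the affine function $\ell$ defining a separating hyperplane, and put $\varphi=\ell w$. Under (N) or (G) a hyperplane has defect at most one, so Theorems 4 and 5 contain Theorems 5 and 6 of [9].
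- For mixed norms or a weighted gauge, [9] shows that affine independence can fail. Theorem 5(4) bounds the loss. For $m_2=0$ it is sharp for each $1\le m_1\le d$, by Example 7. For one weighted gauge at most one dimension is lost, as happens in [9, Example 8].
- The Euclidean norm has defect zero. Theorem 4(2) thus recovers the bound of $k+2$ affinely independent points in [1, Theorem 1], now with weights and constraints. Theorem 5 gives an optimum with this property for all norms of revolution and, for center lines, for all norms.

## 4 Flats of intermediate dimension

Say that a norm $\nu$ has property $(I_k)$ if every unweighted, unconstrained instance satisfying Assumption 1 has a center $k$-flat with $k+2$ affinely independent active points. By Theorem 5, every norm has $(I_0)$, $(I_1)$ and $(I_{d-1})$. We now turn to $2\le k\le d-2$.

A norm is *regular at* a nonzero point if its square is $C^\infty$ near that point, with positive definite Hessian. It is *regular* if this holds at all nonzero points, that is, if its unit sphere is $C^\infty$ and positively curved. For a smooth, strictly convex norm, the gradients of $\nu^2/2$ and $(\nu^\circ)^2/2$ are inverse maps. Hence $\nu^\circ$ is regular at $u$ exactly when $\nu$ is regular at $\nabla\nu^\circ(u)$.

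In this section a *plane* is a two-dimensional linear subspace. For a plane $U$, put
$$S(U)=\operatorname{span}\{\nabla\nu^\circ(u):u\in U\setminus\{0\}\}.$$
We show that $\dim S(U)\ge4$ leads to a counterexample, and that a regular norm for which this never occurs is a norm of revolution. The first lemma reduces the construction to $k=2$.

**Lemma 9** *Let $N$ be a subspace of dimension $k-2$. Suppose that the quotient norm on $\mathbb R^d/N$ has an unweighted, unconstrained instance of positive value with a unique center 2-flat, whose active points lie in a plane. Then $\nu$ does not have $(I_k)$.*

*Proof* Let $z$ be the value of that instance and $F$ the preimage of its center flat. Choose a lift $\tilde a$ of each data point $a$, and let $E$ consist of $0$ and a basis of $N$. Let $F_R$ be any optimal $k$-flat for the points $\tilde a+Re$, $e\in E$. Comparison with $F$ shows that its value is at most $z$.

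Fix $e$ and let $R\to\infty$. The flats $F_R-Re$ stay in a compact family. Every accumulation point has a direction containing $N$ and is within $z$ of all the $\tilde a$. By uniqueness in the quotient, it equals $F$. Therefore $d_\nu(\tilde a+Re,F_R)\to d_\nu(\tilde a,F)$.

So for large $R$ the optimal value is positive, and the active points of every optimal flat lie over active points of the quotient instance. They are then contained in a subspace of dimension $k$. ∎

**Lemma 10** *Let $\nu$ be smooth and strictly convex. Suppose that some plane $U$ has $\dim S(U)\ge4$ and contains a point at which $\nu^\circ$ is regular. Then $(I_k)$ fails for every $2\le k\le d-2$.*

*Proof* Let $u,u'$ be a basis of $U$, with $\nu^\circ$ regular at $u$. For $\theta$ near zero put $x(\theta)=\nabla\nu^\circ(u+\theta u')$. The Hessian of $\nu^\circ$ at $u$ is positive semidefinite with kernel $\mathbb Ru$, so
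$$\langle u;x(0)\rangle>0,\qquad\langle u;x'(0)\rangle=0,\qquad\langle u';x'(0)\rangle>0.$$
Thus $x$ and $x'$ are independent modulo $U^\perp$ near zero. There are two cases.

(a) The vectors $x,x',x'',x'''$ are dependent for all $\theta$ near zero. On some interval, either $x''\in\operatorname{span}(x,x')$ throughout, or $x,x',x''$ are independent and their span contains $x'''$. That span is then constant, so an arc of the curve spans a space of dimension $r\in\{2,3\}$. Choose $r+1$ points spanning this arc's space, and $4-r$ further gradients at points of $U$, each enlarging the span. We obtain pairwise nonparallel $u_1,\dots,u_5\in U$ whose gradients span a four-dimensional space $V$.

(b) The four vectors are independent for some $\theta$ at which $\nu^\circ$ is regular. After changing $u$, we may take $\theta=0$. Let $V$ be their span.

In both cases $V+U^\perp=\mathbb R^d$, so $L=V\cap U^\perp$ is a plane. Write $U^\perp=L\oplus N$, where $\dim N=d-4$. Passing to the quotient by a $(k-2)$-dimensional subspace of $N$ restricts $\nu^\circ$ to a subspace containing $U$, and is injective on $V$. It therefore preserves the configuration found in (a) or (b).

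By Lemmas 9 and 6(2), it remains to find, from either configuration, a finite subset of a plane for which some 2-flat is a strict local minimizer of positive value.

*Case (a).* Normalize so that $\nu^\circ(u_i)=1$. Write $u_i=\alpha_iu+\beta_iu'$, $x_i=\nabla\nu^\circ(u_i)$ and $\Delta_{ij}=\alpha_i\beta_j-\alpha_j\beta_i$, which is nonzero for $i\ne j$. The classes $\bar x_i$ in the smooth quotient $\mathbb R^d/U^\perp$ are unit vectors with nonparallel normals, so they are pairwise independent. A nontrivial relation $\sum c_ix_i=0$ therefore has at least two nonzero coefficients, say $c_4$ and $c_5$.

For positive $\mu_1,\dots,\mu_5$, let $G$ be spanned by $\sum\mu_i\alpha_ix_i$ and $\sum\mu_i\beta_ix_i$. Modulo $U^\perp$ these two vectors have determinant
$$\sum_{i<j}\mu_i\mu_j\Delta_{ij}\det(\bar x_i,\bar x_j),$$
which is a nonzero polynomial in $\mu$. So is the determinant of the five rows
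$$(\mu_i\alpha_i^2)_i,\quad(\mu_i\alpha_i\beta_i)_i,\quad(\mu_i\beta_i^2)_i,\quad(c_i\alpha_i)_i,\quad(c_i\beta_i)_i,\tag{6}$$
since its coefficient of $\mu_1\mu_2\mu_3$ is $\pm c_4c_5\Delta_{12}\Delta_{13}\Delta_{23}\Delta_{45}$. Choose $\mu>0$ at which neither polynomial vanishes.

Then $V=G\oplus L$. Write $x_i=a_i-p_i$ with $a_i\in G$ and $p_i\in L$. The $p_i$ span $L$, and
$$\sum\mu_i\alpha_ip_i=\sum\mu_i\beta_ip_i=\sum c_ip_i=0.\tag{7}$$
The points $\pm a_i$ lie in the plane $G$. They are at distance 1 from $L$, with projections $\pm p_i$ and normals $\mp u_i$.

For $\varphi=b+\varphi'$, with $\varphi'$ linear, the inequalities of Lemma 6(1) say that $\langle u_i;\varphi'p_i\rangle\ge|\langle u_i;b\rangle|$. By (7), $\sum\mu_i\langle u_i;\varphi'p_i\rangle=0$. Hence $b=0$ and $\langle u_i;\varphi'p_i\rangle=0$ for all $i$. We can therefore write
$$\langle u;\varphi'p_i\rangle=t_i\beta_i,\qquad\langle u';\varphi'p_i\rangle=-t_i\alpha_i.$$
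By (7), the vector $t$ is orthogonal to all the rows (6). So $t=0$ and $\varphi=0$. By Lemma 6(1), $L$ is a strict local minimizer.

*Case (b).* We use five nearby points of the curve. Scale $u,u'$ so that $\nu^\circ(u)=1$, and put $x_j=x^{(j)}(0)/j!$ and $G_0=\operatorname{span}(x_0,x_1)$. Then $\mathbb R^d=G_0\oplus L\oplus N$. The $L$-components $l_2,l_3$ of $x_2,x_3$ form a basis of $L$. The three components of $x(\theta)$ are
$$g_0(\theta)x_0+g_1(\theta)x_1,\qquad\theta^2l_2+\theta^3l_3+O(\theta^4),\qquad\theta^4n+O(\theta^5),$$
where $g_0=1+O(\theta^2)$, $g_1=\theta+O(\theta^2)$ and $n\in N$.

Let $\tau$ range over $\{0,\pm1,\pm2\}$, and put
$$P_2=\tau^2-2,\qquad P_3=\tau^3-\tfrac{17}5\tau,\qquad v_\tau=(P_2,\tau P_2,P_3,\tau P_3).$$
The four coordinates are independent polynomials of degree at most four, and each has sum zero over the five values of $\tau$. Thus the $v_\tau$ span $\mathbb R^4$ and have sum zero. In particular they are affinely independent.

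For small $\delta$, the points
$$a_\tau=g_0(\delta\tau)(x_0+2\delta^2l_2)+g_1(\delta\tau)(x_1+\tfrac{17}5\delta^2l_3)$$
lie in one plane. We have $x(\delta\tau)=a_\tau+m_\tau+n_\tau$, with
$$m_\tau=\delta^2(P_2+O(\delta))l_2+\delta^3(P_3+O(\delta))l_3\in L,\qquad n_\tau=\delta^4\tau^4n+O(\delta^5)\in N.$$

Let $y,y'$ be the basis of $G_0$ dual to $u,u'$. For $\zeta=(\xi,\alpha,\beta)\in\mathbb R^4\times N\times N$, let $L_\zeta=\{l+\varphi l:l\in L\}$, where $\varphi$ is linear and
$$\varphi l_2=\delta^6\xi_1y+\delta^5\xi_2y'+\delta^2\alpha,\qquad\varphi l_3=\delta^5\xi_3y+\delta^4\xi_4y'+\delta\beta.$$
For fixed $\delta\ne0$ this is a chart on the space of planes, and
$$d_\nu(a_\tau,L_\zeta)=\min_{l\in L}\nu\bigl(x(\delta\tau)+h\bigr),\qquad h=\varphi m_\tau-n_\tau+\delta^4(l+\varphi l).$$
Since $L+N=U^\perp$, for fixed $\zeta$ and bounded $l$ we have
$$h=\delta^4(P_2\alpha+P_3\beta-\tau^4n+l)+O(\delta^5),\qquad\langle u+\delta\tau u';h\rangle=\delta^8\langle v_\tau;\xi\rangle+O(\delta^9).$$

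Let $q$ be half the Hessian form of $\nu$ at $x_0$. It is positive definite on $u^\perp\supset L\oplus N$, so $Q(w)=\min_{l\in L}q(w+l)$ is a positive definite form on $N$. The gradient of $\nu$ at $x(\theta)$ is $(u+\theta u')/\nu^\circ(u+\theta u')$. Taylor's formula gives
$$\frac{\nu(x(\delta\tau)+h)-1}{\delta^8}\longrightarrow\langle v_\tau;\xi\rangle+q(P_2\alpha+P_3\beta-\tau^4n+l)\qquad(\delta\to0),$$
locally uniformly in $l$. These functions are convex in $l$ and their limit is coercive, so their minima converge. Hence
$$f_\tau(\delta,\zeta):=\frac{d_\nu(a_\tau,L_\zeta)-1}{\delta^8}\longrightarrow\langle v_\tau;\xi\rangle+Q(P_2\alpha+P_3\beta-\tau^4n).\tag{8}$$
By the implicit function theorem, the distance is a $C^\infty$ function of the point and the plane near $(x_0,L)$. The numerator in (8) is thus $C^\infty$ in $(\delta,\zeta)$ near $\delta=0$, and its $\delta$-derivatives of order at most seven vanish there. So $f_\tau$ extends to a $C^\infty$ function, whose value at $\delta=0$ is the limit in (8).

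Consider the following system in the unknowns $(\mu,\zeta,\lambda)$:
$$\sum_\tau\mu_\tau=1,\qquad\sum_\tau\mu_\tau\nabla_\zeta f_\tau=0,\qquad f_\tau=\lambda\quad\text{for all }\tau.\tag{9}$$
At $\delta=0$ it is solved in three steps.

- The first equation and the $\xi$-derivatives give $\mu_\tau=1/5$.
- The $(\alpha,\beta)$-derivatives then determine $(\alpha,\beta)$, because $\sum_\tau Q(P_2\alpha+P_3\beta)$ is positive definite.
- The last five equations determine $(\xi,\lambda)$, because the $v_\tau$ are affinely independent.

The same three steps show that the Jacobian is block triangular and nonsingular. Therefore (9) has a nearby solution $(\mu,\zeta_\delta,\lambda)$ with $\mu>0$ for all small $\delta$.

At $\delta=0$, a nonzero direction annihilated by all the $\nabla_\zeta f_\tau$ has a nonzero $(\alpha,\beta)$-component. The Hessian of $\sum\mu_\tau f_\tau$ is thus positive on such directions. By compactness this remains true for small $\delta$. Fix such a $\delta>0$ with $1+\delta^8\lambda>0$.

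Then $\zeta_\delta$ is a strict local minimizer of $\max_\tau f_\tau$. Otherwise there are points different from $\zeta_\delta$ and tending to it with all $f_\tau\le\lambda$. In a limiting direction all the derivatives are nonpositive, hence zero by (9). The positive Hessian then contradicts $\sum\mu_\tau f_\tau\le\lambda$.

Finally take the data points $\pm a_\tau$. By symmetry and strict convexity of the quotient norms, $\Psi(L'+b)>\Psi(L')$ for every plane $L'$ and every $b\notin L'$. Hence $L_{\zeta_\delta}$ is a strict local minimizer among all 2-flats. ∎

In projective terms, the condition $\dim S(U)\le3$ says that $\nabla\nu^\circ$ sends lines to plane curves. Such maps from the projective plane to projective 3-space are classified in [7]. Cubic forms are used to recognize bodies of revolution from their sections in [13]. The next lemma is related to both, but its proof uses only Blaschke's theorem [4]: *a convex body of dimension at least three is an ellipsoid if its shadow boundary in every direction lies in a hyperplane.* Here the shadow boundary is the set of points where supporting lines of the given direction touch the body.

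**Lemma 11** *Let $d\ge4$, and let $\nu$ be regular with $\dim S(U)\le3$ for every plane $U$. Then $\nu$ is a norm of revolution.*

*Proof* Let $f=\nabla\frac12(\nu^\circ)^2$, a diffeomorphism of $\mathbb R^d\setminus\{0\}$, and put $g_u=Df(u)$. At a given $u$ we use the scalar product $\langle g_u\,\cdot\,;\cdot\rangle$. Let $T_u$ be the orthogonal complement of $u$, and put
$$K(w,w')=g_u^{-1}D^2f(u)[w,w'].$$
The trilinear form $\langle g_uK(w,w');w''\rangle$ is symmetric. By homogeneity it vanishes when an argument is $u$, so $K$ takes values in $T_u$. Put
$$\Omega_u=\{w\in T_u:K(w,w)\notin\mathbb Rw\},\qquad\Pi(w)=\operatorname{span}(w,K(w,w)).$$

If $\Omega_u$ is empty, the associated cubic form is constant on the unit sphere of $T_u$. Being odd, it vanishes, and $K=0$. Otherwise $\Omega_u$ is open and dense in $T_u$. Let $O$ be the open set of points $u$ at which $K\neq0$. If $O$ is empty, $\nu$ is Euclidean, so assume $O\ne\emptyset$.

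For $w\in\Omega_u$ and $U=\operatorname{span}(u,w)$, the value and first two derivatives of $f(u+\theta w)$ at zero are independent. Hence
$$S(U)=g_u\bigl(\mathbb Ru+\Pi(w)\bigr).\tag{10}$$

*Step 1: for $w\in\Omega_u$, the map $K(w,\cdot)$ is scalar on the orthogonal complement of $\Pi(w)$ in $T_u$.*

Let $\xi\ne0$ lie in that complement. By (10), $\langle\xi;f(v)\rangle=0$ on $U$. Given a linear form $\ell$ on $U$ and $b\in\mathbb R^d$, put $U_t=\{v+t\ell(v)b:v\in U\}$. For small $t$, the space $S(U_t)$ has dimension three and varies smoothly. Choose $\xi_t$ annihilating it, smooth in $t$, with $\xi_0=\xi$. Differentiation at zero gives
$$\ell(v)\,n_b(v)=-\langle\dot\xi_0;f(v)\rangle,\qquad\text{where } n_b(v)=\langle g_v\xi;b\rangle.$$
So all the functions $\ell n_b$ on $U\setminus\{0\}$ lie in one space of dimension three.

For each $b$ there is thus a relation $\ell n_\xi+\ell'n_b=0$ with $(\ell,\ell')\ne0$. Since $n_\xi>0$, the form $\ell'$ is nonzero and $\ell$ vanishes on its kernel. Hence $\ell$ is a multiple of $\ell'$, and $n_b/n_\xi$ is constant. It follows that $g_v\xi$ has constant direction for $v\in U\setminus\{0\}$. Differentiating at $u$ along $w$ gives $K(w,\xi)\in\mathbb R\xi$.

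Every vector of the complement is therefore an eigenvector, with a common eigenvalue $\kappa(w)$. As $K(w,\cdot)$ is self-adjoint, it also preserves $\Pi(w)$. Thus
$$K(w,w')-\kappa(w)w'\in\Pi(w)\qquad(w'\in T_u).\tag{11}$$

*Step 2: for $u\in O$ there is a nonzero $y\in T_u$ with $K(w,w)\in\operatorname{span}(w,y)$ for all $w\in T_u$.*

Along a solution of $\dot w=K(w,w)$ in $\Omega_u$ we have $\ddot w\in\operatorname{span}(w,\dot w)$. The solution thus stays in the plane $\Pi(w)$, where it passes through infinitely many directions. Since $K(v,v)$ is quadratic in $v$,
$$K(v,v)\in\Pi(w)\qquad\text{for all }v\in\Pi(w).\tag{12}$$

Any two planes $\Pi(w),\Pi(w')$ with $w,w'\in\Omega_u$ meet nontrivially. Otherwise they meet trivially for an open set of pairs, and there (11) gives $K(w,w')=\kappa(w)w'+\kappa(w')w$. The polynomial $K(w,w')\wedge w\wedge w'$ then vanishes identically. Consequently $K(w,w')$ is orthogonal to $\xi\in T_u$ whenever $w,w'$ are independent and orthogonal to $\xi$. Since $\dim T_u\ge3$, we may let $w'\to w$. This gives $K(w,w)\in\mathbb Rw$ for all $w$, a contradiction.

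Fix $w\in\Omega_u$. For $w'\in\Omega_u\setminus\Pi(w)$, the two planes meet in a line $\mathbb Ry$, and $K(y,y)\in\mathbb Ry$ by (12). There are at most three such lines in $\Pi(w)$, because they are zeros of the nonzero binary cubic $v\wedge K(v,v)$. So at most three algebraic sets
$$\{w':w'\wedge K(w',w')\wedge y=0\}$$
cover a nonempty open set. One of them is all of $T_u$, which proves the claim.

The line $\mathbb Ry$ is the intersection of any two distinct planes $\Pi(w)$, $w\in\Omega_u$. It therefore depends continuously on $u\in O$.

*Step 3: the planes $\Lambda(u)=g_u\operatorname{span}(u,y)$, $u\in O$, contain a common vector $e\ne0$.*

For a dense set of pairs $(u,u')\in O\times O$, the plane $U=\operatorname{span}(u,u')$ meets both $\Omega_u$ and $\Omega_{u'}$; each of these two conditions is open and dense. By (10), $\Lambda(u)$ and $\Lambda(u')$ then lie in the three-dimensional space $S(U)$, so they meet nontrivially. By continuity this holds for all pairs.

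Pairwise intersecting projective lines are concurrent or coplanar. Ours are not coplanar, because $f(u)\in\Lambda(u)$, the set $f(O)$ is open, and $d\ge4$.

*Step 4: conclusion.*

Whenever $f(u)\notin\mathbb Re$, we have
$$D^2f(u)[w,w]\in\operatorname{span}(f(u),g_uw,e)\qquad(w\in\mathbb R^d).\tag{13}$$
On $O$ this follows from Steps 2 and 3, and off $O$ the left side is zero.

Let $\Xi=\{\xi:\langle\xi;e\rangle=0\}$. For nonzero $\xi\in\Xi$, the cone $X_\xi=\{u\neq0:\langle\xi;f(u)\rangle=0\}$ is a connected smooth hypersurface. Its tangent vectors satisfy $\langle\xi;g_uw\rangle=0$. By (13) its second fundamental form vanishes on a dense subset, hence everywhere. So $X_\xi$ lies in a linear hyperplane $H_\xi$. This hyperplane contains $u_*=f^{-1}(e)$, and it does not contain $\xi$, because $\langle\xi;g_u\xi\rangle>0$. Also $u_*\notin\Xi$.

For $|t|\nu^\circ(u_*)<1$, consider the convex body
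$$\Sigma_t=\{v\in\Xi:\nu^\circ(tu_*+v)\le1\}.$$
Its shadow boundary in direction $\xi$ lies in $H_\xi\cap\Xi$. By Blaschke's theorem it is an ellipsoid, and $H_\xi\cap\Xi$ is its diametral hyperplane conjugate to $\xi$. These hyperplanes pass through the origin and do not depend on $t$. Hence all the $\Sigma_t$ are centered multiples of $\Sigma_0$.

The hyperplanes $\pm u_*/\nu^\circ(u_*)+\Xi$ support the unit ball of $\nu^\circ$, so these sections exhaust its interior. Thus $\nu^\circ$ is a norm of revolution. Taking transposes of its symmetries shows that $\nu$ is one too. ∎

**Theorem 12** *Let $2\le k\le d-2$.*

1. *For a regular norm $\nu$ the following are equivalent:*
   - *(a) $\nu$ has property $(I_k)$;*
   - *(b) for all positive weights and all constraints satisfying Assumption 1, every center $k$-flat for $\nu$ has $k+2$ affinely independent active points;*
   - *(c) $\nu$ is a norm of revolution.*
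2. *No $\ell_p$-norm with $1<p<\infty$, $p\ne2$, has $(I_k)$.*
3. *The norms without $(I_k)$ form an open dense subset of the norms on $\mathbb R^d$.*

*Proof* 1. Lemmas 10 and 11 show that (a) implies (c). Lemma 1(3) and Theorem 4(3) show that (c) implies (b). By Theorem 2, (b) implies (a).

2. Let $q$ be the conjugate exponent, $u=(1,\dots,1)$ and $u'=(1,2,\dots,d)$. The $\ell_q$-norm is regular at $u$. Its gradient at $u+\theta u'$ is a positive multiple of the vector with coordinates
$$\operatorname{sgn}(1+j\theta)\,|1+j\theta|^{q-1},\qquad j=1,\dots,d.$$
The first four coordinates are linearly independent functions of $\theta\in\mathbb R$. Indeed, if $q-1$ is an odd integer, then it is at least three, and independence follows from a Vandermonde determinant. Otherwise each function fails to be analytic exactly at its own zero. So Lemma 10 applies.

3. The limit argument in the proof of Theorem 5 shows that $(I_k)$ is preserved under limits of norms. Its failure is therefore an open condition.

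Polyhedral norms are dense. Such a norm $\nu(x)=\max_i|\langle b_i;x\rangle|$ is the limit of the regular norms
$$\nu_n(x)=\Bigl(\bigl(\textstyle\sum_i\langle b_i;x\rangle^{2n}\bigr)^{1/n}+\|x\|^2/n\Bigr)^{1/2}.$$
Suppose that infinitely many $\nu_n$ are norms of revolution. Their rotations through one radian form a bounded sequence of linear maps, each with eigenvalue $\cos1+i\sin1$. An accumulation point is an isometry of $\nu$ of infinite order. This is impossible, since an isometry of $\nu$ permutes the finitely many vertices of its unit ball. By part 1, $\nu_n$ fails $(I_k)$ for all large $n$. ∎

## 5 Concluding remarks

The count of active points and the non-separation property of center hyperplanes extend to flats of every dimension. For smooth gauges, the dimension of the active set is bounded sharply by the defect. Affine independence can be guaranteed for every weighted norm when locating a point, a line or a hyperplane. In all other dimensions it singles out, among regular norms, the norms of revolution.

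Two questions are left open. Every norm of revolution has $(I_k)$, but we have proved the converse for $2\le k\le d-2$ only for regular norms. Also, for $0<k<d-1$, knowing $k+2$ active points does not in general determine the flat, so our results do not by themselves give a finite list of candidate solutions. It would be useful to know for which gauges they can be completed to one.
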